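# Tameness of the minimum time function of analytic systems with control in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time minimization is studied for analytic control-affine systems with independent control fields and control in a Euclidean ball. The value function, truncated at a finite time, is shown to be definable in an o-minimal structure under two assumptions: minimizers stay in a compact set, and the extremals joining the endpoints under consideration avoid the degenerate part $\Sigma_0$ of the singular locus. The second assumption always holds for fully actuated mechanical systems, such as the controlled Kepler problem. No normality, transversality or disconjugacy is required. When $\Sigma_0$ is empty and the accessible set is compact, the value function is therefore made of finitely many $C^r$ pieces, for each $r$. An example shows that it need not be definable in the log-exp structure $\mathbb R_{\rm an,exp}$.

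## I. Introduction

We study the global structure of the minimum time function of a control-affine system whose control ranges over a ball. The model case is orbit transfer with bounded thrust. Extremals may cross a singular locus $\Sigma$, where the control jumps and the flow is in general not Lipschitz [2], [8].

Caillau and Orieux [9] consider one normal extremal with one switching, in dimension four. Under transversality and disconjugacy assumptions, they obtain a piecewise $C^1$ upper bound for the value function near its endpoint. Local optimality of broken extremals is also studied in [3] and [5]. These results do not describe the value function where several extremals compete, or at conjugate points. In particular, they do not tell whether it has finitely many smooth pieces.

In sub-Riemannian geometry, such finiteness is obtained from subanalyticity [1], [4], or from the log-exp category in the integrable Martinet case [7]. With control in a ball, logarithms already appear for the planar double integrator. Caillau, Féjoz, Orieux and Roussarie [8] prove by a $C^\infty$ normal form that the singularity of the flow at a nondegenerate switching is at most logarithmic. Finiteness does not follow, since any closed set is the zero set of a smooth function.

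Our main result, Theorem 3, states that the truncated value function of an analytic system is definable in an o-minimal structure, provided that minimizers stay in a compact set and the relevant extremals avoid the degenerate stratum $\Sigma_0$. It holds in every dimension, for normal and abnormal minimizers, and for any number of switchings. Theorem 4 draws the geometric consequences. Theorem 5 shows that $\mathbb R_{\rm an,exp}$ is too small for this statement, even for a rational system of the type considered in [9].

There are two obstacles. First, extremals may wind arbitrarily many times around $\Sigma$, so the extremal flow is in general definable in no o-minimal structure. We show that optimality bounds the winding. The idea of selecting covectors by their Morse index comes from Agrachev and Gauthier [4], and the Lorentzian description of the dynamics near $\Sigma$ from Agrachev and Biolo [2].

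Second, the passages that remain run along a manifold of resonant saddles and have divergent expansions. Kaiser, Rolin and Speissegger [14] proved o-minimality for non-resonant planar saddles. Related finiteness questions for limit cycles are treated in [16], [20], [21]. We know of no published statement covering the functions needed here, so Section VI proves one. It combines Ilyashenko's Phragmén–Lindelöf argument [13] (see also [12]) with an induction on exponential scales in the spirit of Wilkie [18].

## II. The o-minimal theory

A *structure* is a family of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is stable under Boolean operations, products and projections. Its members, and the maps whose graphs are members, are *definable*. It is *o-minimal* if the definable subsets of $\mathbb R$ are finite unions of points and intervals. Examples are $\mathbb R_{\rm an}$, generated by analytic functions on compact boxes, and $\mathbb R_{\rm an,exp}$, which also contains the exponential [10], [11]. A relatively compact subset of an analytic manifold is called definable if its trace on each compact coordinate box is.

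**Theorem 1** (Lion [15], using Wilkie [19]). *Let $\mathcal G_n$, $n\ge1$, be algebras of analytic functions on $\mathbb R^n$ containing the affine functions. Assume that they are stable under partial derivatives, composition with affine maps, and inversion of nowhere vanishing elements. If every system of $n$ equations from $\mathcal G_n$ has finitely many nondegenerate solutions, then these functions generate an o-minimal structure.*

For $y_0\in\mathbb R^p$ and small $c>0$, set
$$D_c=\{(\tau,y)\in\mathbb C\times\mathbb C^p:\ \Re\tau>1/c,\ |\tau|<e^{c\Re\tau},\ |y-y_0|<c\}.$$

**Definition 1.** Let $\Pi\subset\mathbb R^p$ be open. A real analytic function $f(\tau,y)$ near $[0,\infty)\times\Pi$ is a *Dulac function* if, at every $y_0\in\Pi$:

- it extends to a bounded holomorphic function on some $D_c$;
- for every $K$ there is a finite sum
$$f_K=\sum_{j,k\in\mathbb N}\tau^je^{-k\tau}c_{jk}(1/\tau,y),\tag{1}$$
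with $c_{jk}$ analytic at $(0,y_0)$, such that $f-f_K=O(e^{-K\tau})$ for real $\tau\to+\infty$, uniformly for complex $y$ near $y_0$. The neighbourhood may depend on $K$.

The estimate extends to complex $\tau$:
$$|f-f_K|\le e^{-(K-1)\Re\tau}\quad\text{on some }D_{c'}.\tag{2}$$
Indeed, for large $J$, the function $(f-f_K)e^{K\tau}\tau^{-J}$ is bounded on the real axis and on the curve $|\tau|=e^{c\Re\tau}$. The regions between them lie in quadrants, so Phragmén–Lindelöf bounds it there too. By Cauchy's estimates, derivatives of Dulac functions are Dulac functions.

Let $\mathbb R_D$ be the structure generated by $\exp$ and by the restrictions of Dulac functions to products of $[0,\infty)$ with compact boxes. It contains $\mathbb R_{\rm an,exp}$.

**Theorem 2.** *The structure $\mathbb R_D$ is o-minimal.*

The proof is given in Section VI. Unless otherwise stated, "definable" refers to $\mathbb R_D$.

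## III. Setting

Let $F_0,\dots,F_m$, $m\ge2$, be analytic vector fields on an analytic $n$-manifold $M$, with $F_1,\dots,F_m$ pointwise independent. Consider
$$\dot x=F_0(x)+\sum_{i=1}^m u_iF_i(x),\qquad |u|\le1.\tag{3}$$
Let $S(x_0,x_f)\in[0,\infty]$ be the infimum of the durations of the trajectories from $x_0$ to $x_f$.

Write $H_i=\langle p,F_i\rangle$, $H_{ij}=\langle p,[F_i,F_j]\rangle$ and $h=(H_1,\dots,H_m)$. An *extremal* is a solution of $\dot z=\vec H_0+\sum u_i\vec H_i$ in $T^*M\setminus0$, with $|u|\le1$ and $\langle h,u\rangle=|h|$ almost everywhere. Uniform limits of extremals in a compact subset of $T^*M\setminus0$ are extremals, by weak compactness of the controls. Along an extremal,
$$\dot h=b+\Gamma u,\qquad b_j=H_{0j},\quad(\Gamma u)_j=\sum_{i=1}^m u_iH_{ij}.$$
The matrix $\Gamma$ is skew-symmetric. The singular locus $\Sigma=\{h=0\}\subset T^*M\setminus0$ splits into three parts:

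- $\Sigma_-$, where $b+\Gamma u=0$ has no solution with $|u|\le1$;
- $\Sigma_0$, where it has a solution with $|u|=1$;
- $\Sigma_+$, the rest. There $\Gamma$ is invertible, and $\bar u=-\Gamma^{-1}b$ satisfies $|\bar u|<1$.

For $m=2$ these are the strata of [9], on which $H_{12}^2-H_{01}^2-H_{02}^2$ is respectively negative, zero and positive.

**Example.** Consider a mechanical system $\ddot q=f(q,\dot q)+B(q)u$ with $B$ invertible. Then $\Gamma=0$, and $b=-B^Tp_q\ne0$ on $\Sigma$, so $\Sigma=\Sigma_-$. This includes the Kepler and circular restricted three-body problems, planar or spatial.

**Theorem 3.** *Let $P\subset M\times M$ be compact and subanalytic, let $M_0\subset M$ be compact, and let $T>0$. Assume that*

*(i) every pair in $P$ with $S<T$ is joined by a minimizer contained in $M_0$;*

*(ii) no extremal of duration at most $T$, whose projection lies in $M_0$ and has its pair of endpoints in $P$, meets $\Sigma_0$.*

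*Then $\min(S,T)$ is definable on $P$ in the o-minimal structure $\mathbb R_D$.*

Assumption (ii) is automatic if $\Sigma_0=\emptyset$. It can also be checked at a single pair. Suppose that $S(\bar x_0,\bar x_f)<\infty$ and that no extremal lift of a minimizer from $\bar x_0$ to $\bar x_f$ meets $\Sigma_0$. By compactness, (ii) then holds for a small neighbourhood $P$ of this pair and some $T>S(\bar x_0,\bar x_f)$.

## IV. Proof of Theorem 3

Normalize covectors by $|p(0)|=1$, for an auxiliary metric. The extremals described in (ii) then fill a compact set $\mathcal K$ disjoint from $\Sigma_0$.

### A. Lifts of bounded index

For a control $u$, put $\hat u=(u,\sqrt{1-|u|^2})\in\mathbb S^m$. A *variation* is a bounded measurable $\hat v$ with $\hat v(t)\perp\hat u(t)$. We write $v$ for its projection to $\mathbb R^m$. Where $h\ne0$, every bounded $v\perp u$ gives a variation $(v,0)$. Where $|u|\le c<1$, every bounded $v$ comes from a variation.

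**Lemma 1.** *Every minimizer in $M_0$ of duration $t_f\in(0,T]$ has an extremal lift $z$ such that the form*
$$Q(\hat v)=-\int_0^{t_f}|h|\,|\hat v|^2dt+\iint_{t'<t}\langle\Gamma(t',t)v(t'),v(t)\rangle\,dt'dt\tag{4}$$
*is positive definite on no $2n$-dimensional space of variations. Here $\Gamma(t',t)$ is Lipschitz, with a constant depending only on $M_0$ and $T$, and $\Gamma(t,t)=\Gamma(z(t))$.*

*Proof.* We use the following fact [6, Theorem 20.3]. If a smooth map to a finite-dimensional manifold is not open at a point, then some nonzero covector annihilates the image of its differential and gives a Hessian whose positive index is less than the corank.

Apply the admissible control $(u+v)/\sqrt{1+|\hat v|^2}$, and multiply the right-hand side of (3) by a constant $\kappa$. By time optimality, the map $(\hat v,\kappa)\mapsto(x(t_f),\kappa)$ is not open at $(0,1)$. The covector obtained has a nonzero component $\lambda\in T^*_{x_f}M$. Transport $\lambda$ by the flow of $u$ to get $z(t)$.

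The first variation gives $(h,0)=\rho\hat u$, with $\rho=\langle h,u\rangle$. On the kernel of the differential, the Hessian is (4) with $\rho$ in place of $|h|$ [6, Chapter 20]. The entries of $\Gamma(t',t)$ are $\langle\lambda,[g_i^{t'},g_j^t]\rangle$, where $g_i^t$ is $F_i$ pushed forward by the flow from time $t$ to $t_f$. This gives the stated properties of $\Gamma(t',t)$.

The kernel has codimension at most $n$ among variations, so the positive index is less than $2n$. If $\rho\le-\varepsilon$ on a set of small positive measure, the form is positive on all variations supported there. Hence $\rho\ge0$. Thus $\rho=|h|$, and $z$ is an extremal. ∎

We call *selected* the lifts given by Lemma 1 for minimizers with endpoints in $P$. They lie in $\mathcal K$.

Outside $\Sigma$, change time by $dt=\rho\,d\sigma$ with $\rho=|h|$. Regarding $\rho$ and $t$ as extra variables gives the analytic system
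$$z'=\rho\vec H_0+\sum H_i\vec H_i,\qquad\rho'=\langle b,h\rangle,\qquad t'=\rho.\tag{5}$$
It preserves the cone $\rho=|h|$, and the points where $\rho=0$ and $h=0$ are equilibria.

### B. Near $\Sigma_+$

**Lemma 2.** *Every $\bar z\in\Sigma_+$ has a neighbourhood $O$ and a constant $C$ such that $t_f\le C|h(t)|$ whenever a selected lift satisfies $z(t)\in O$. In particular, its $\sigma$-time in $O$ is at most $C$.*

*Proof.* A selected lift has no arc inside $\Sigma_+$. On such an arc, $h=0$ and $u=\bar u$. On short intervals, the rescaled form (4) with $v=\dot w$ tends to $\int\langle\Gamma w,\dot w\rangle$. This is positive definite on the span of $2n$ suitable loops $w$ with disjoint supports, contrary to Lemma 1.

Hence, if the lemma fails, there are selected lifts and times $t_k$ with $z_k(t_k)\to\bar z$ and $0<\rho_k:=|h(z_k(t_k))|=o(t_{f,k})$. Divide $t-t_k$ and $h$ by $\rho_k$. A subsequence converges, locally uniformly on a half-line, to a solution of
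$$\dot h=\Gamma(u-\bar u),\qquad u=h/|h|,\tag{6}$$
with $\Gamma$ and $\bar u$ frozen at $\bar z$. The quantity $e=|h|-\langle h,\bar u\rangle$ is a positive constant along (6), so $|h|$ is bounded above and away from zero. On compact intervals, the forms $Q/\rho_k^2$ tend to
$$Q_\infty=\int\big(\langle\Gamma w,\dot w\rangle-|h|\,|\dot w|^2\big)dt,\qquad v=\dot w\perp u.$$

For a smooth compactly supported $\chi$, take $w=\chi\,(u-\bar u)-\dot\chi\,\Gamma^{-1}h$. Then
$$\dot w=\chi\dot u-\ddot\chi\,\Gamma^{-1}h\perp u,\qquad \Gamma w\equiv\chi|h|\dot u\pmod u.$$
Since $\langle\Gamma^{-1}h,\dot h\rangle=-e$, an integration by parts gives
$$Q_\infty=e\int\dot\chi^2-\int|h|\,|\Gamma^{-1}h|^2\ddot\chi^2.$$
This is positive for a sufficiently dilated bump $\chi$. Take $2n$ such bumps with disjoint supports, and project the corresponding $\dot w$ onto $u_k^\perp$. For large $k$ this contradicts Lemma 1. ∎

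For $m=2$, the orbits of (6) are ellipses around the origin. So the number of sign changes of $H_1$ is unbounded among extremals of fixed duration near $\Sigma_+$. Their flow is therefore definable in no o-minimal structure.

### C. Near $\Sigma_-$

Let $\bar z\in\Sigma_-$. Complete $\xi=(\rho,h)$ to analytic coordinates $(\xi,y)$ for (5), centred at $\bar z$. The time $t$, counted from the start of the arc under study, is one of the coordinates $y$. Then
$$\xi'=\mathcal B(y)\xi+O(|\xi|^2),\qquad y'=O(|\xi|),\qquad\mathcal B=\begin{pmatrix}0&b^T\\b&\Gamma\end{pmatrix}.$$

As in [2], $\mathcal B$ is skew for the form $\rho^2-|h|^2$. The even function $d\mapsto|(d-\Gamma)^{-1}a|$, with $a=b$, tends to $0$ at infinity. It exceeds $1$ for small $d\neq0$, by definition of $\Sigma_-$. So $\mathcal B$ has real eigenvalues $\pm d$, $d>0$, with eigenvectors $(1,u_\pm)$ and $|u_\pm|=1$. The form is definite on their orthogonal complement, so the other eigenvalues are imaginary and $\pm d$ are simple.

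Make a linear change $\xi\mapsto(X,Y,Z)$, analytic in $y$, and divide the field by $d(y)$. The cone becomes $XY=|Z|^2$ with $X,Y\ge0$, and up to terms $O(|\xi|^2)$,
$$X'=-X,\qquad Y'=Y,\qquad Z'=\omega(y)Z.$$
The skew matrix $\omega$ is orthogonally conjugate to the compression of $\Gamma/d$ to $u_+^\perp$. Indeed, both represent $\mathcal B/d$ on $(1,u_+)^\perp/(1,u_+)$.

Near $\bar z$ we have $\dot h\ne0$, so extremals spend zero time in $\Sigma$. Outside $\Sigma$, $d(Y-X)/dt$ is bounded below by a positive constant. An arc near $\bar z$ therefore consists of at most one incoming part $Y<X$ and one outgoing part $Y>X$. Time reversal exchanges them, and we treat the outgoing part.

There $\zeta=Z/Y$ satisfies $|\zeta|<1$, and $X=Y\sum\zeta_i^2$. Take $\log Y$ as time, and regard $\omega=\omega(y)$ as an additional unknown. A compact outgoing arc ending at $Y=r$ solves, for $0\le s\le\tau$,
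$$\frac{d\zeta}{ds}=(\omega-1)\zeta+YV_1,\qquad\frac{dy}{ds}=YV_2,\qquad\frac{d\omega}{ds}=YV_3,\qquad Y=re^{s-\tau}.\tag{7}$$
For every $R$, the map $V(Y,\zeta,y)$ is holomorphic and bounded for $|\zeta|<R$ and sufficiently small $Y$ and $y$.

The length $\tau$ is unbounded. The next lemma bounds the total rotation.

**Lemma 3.** *There is $C_0$ such that $(1+\tau)\|\omega(0)\|\le C_0$ for all outgoing arcs of selected lifts near $\bar z$.*

*Proof.* Since $\omega$ is skew, $|\zeta(s)|\le e^{-s}+O(Y)$. Also $y(s)-y(0)=O(Y)$. Freeze $d$, $u_+$ and $\Gamma$ at $y(0)$. On $[\tau/3,2\tau/3]$, we then have
$$u=u_+,\qquad|h|\,ds/dt=d,\qquad\Gamma(t',t)=\Gamma,$$
up to errors $O(e^{-\tau/3})$.

Let $\Gamma_0$ be the compression of $\Gamma/d$ to $u_+^\perp$, and let $\varpi=\|\Gamma_0\|=\|\omega(0)\|$. Choose a unit vector $w_0\perp u_+$ with $|\Gamma_0w_0|=\varpi$. Set
$$w(s)=\chi\big(\varpi(s-\tau/3)\big)\,e^{s\Gamma_0/2}w_0,$$
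where $\chi$ lies in the span of $2n$ consecutive sine arches of length $7$, starting at $0$. If $\varpi\tau\ge42n$, then $w$ is supported in $[\tau/3,2\tau/3]$.

Let $v$ be the projection of $dw/dt$ onto $u^\perp$. Since $\int|dw/ds|\,ds=O(\|\chi\|)$ and $\varpi$ is bounded,
$$Q=d\,\varpi\int\Big(\frac{\chi^2}4-\chi'^2\Big)+O(e^{-\tau/3})\|\chi\|^2.$$
The integral is positive definite, because $7>2\pi$. If $\varpi\tau$ is large, then $\tau$ is large and $\varpi\ge1/\tau$ dominates the error. This contradicts Lemma 1. ∎

Let $\Phi(\tau;r,\zeta,y,\omega)$ be the value at $s=\tau$ of the solution of (7) starting from $(\zeta,y,\omega)$, where $\omega$ is now an arbitrary matrix.

**Lemma 4.** *For every $C_1$ there is $\delta>0$ such that the components of $\Phi(\tau;r,\zeta,y,\Omega/(1+\tau))$ are Dulac functions, with parameters $|r|,|y|<\delta$, $|\zeta|<2$ and $\|\Omega\|<C_1$.*

We first finish the proof of the theorem.

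### D. End of the proof

The *triple* of an extremal arc consists of its two endpoints and its duration.

**Proposition 1.** *There is a definable set $\mathcal R$ of triples of extremals that contains the triple of every subarc of every selected lift.*

*Proof.* We first construct such a set for short subarcs near a point $\bar z\in\mathcal K$.

If $\bar z\notin\Sigma$, use the analytic extremal flow. If $\bar z\in\Sigma_+$, use the flow of (5) for $0\le\sigma\le C$, by Lemma 2.

If $\bar z\in\Sigma_-$, apply Lemma 4 with $C_1>C_0$. Impose $0<r\le\delta/2$, $|y|\le\delta/2$, $|\zeta|\le1$, $\Omega=(1+\tau)\omega(y)$ and $\|\Omega\|\le C_0$. This gives a definable set of triples of extremals. By Lemma 3, it contains those of the compact outgoing subarcs near $\bar z$. Its closure still consists of triples of extremals, and also covers the subarcs that start on $\{X=Y\}$, possibly in $\Sigma$. Treat incoming arcs in the same way, and concatenate.

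Finitely many of these neighbourhoods cover $\mathcal K$. Selected lifts are uniformly Lipschitz and have duration at most $T$. So every subarc is a concatenation of a bounded number of the local pieces. Take for $\mathcal R$ the triples of all such concatenations. ∎

Off the diagonal, $\min(S,T)(x_0,x_f)$ is the minimum of $T$ and of
$$\inf\{t:\ (z,z',t)\in\mathcal R,\ z\in T^*_{x_0}M,\ z'\in T^*_{x_f}M\}.$$
Indeed, every triple in $\mathcal R$ comes from an admissible trajectory, and if $S<T$ a minimizer is represented in $\mathcal R$, by (i) and Lemma 1. This proves Theorem 3. ∎

*Proof of Lemma 4.* **Boundedness.** Let $\tau$ be real and nonnegative, or let $\Re\tau>2$ and $|\tau|<e^{\Re\tau/2}$. Integrate (7) from $0$ to $i\Im\tau$, and then horizontally to $\tau$. Along this path, the first two iterated integrals of $|Y|$ are at most $3|r|$.

For small $\delta$, we get $\int\|\omega\|\,|ds|\le2C_1+1$. Since $\Re s$ does not decrease, Gronwall's lemma gives $|\zeta|\le3e^{2C_1+1}$, while $y=O(\delta)$. The solution thus stays in the domain of $V$. Its endpoint is bounded and holomorphic in $\tau$ and in the complex parameters.

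**Expansion.** Now let $\tau\ge0$ be real, and let $\omega$ be a small complex matrix independent of $\tau$. The linear part of (7) contracts $\zeta$, so $\Phi$ is again bounded. Write $q=(\zeta,y,\omega)$. Differentiating $\Phi(\tau;r,q)=\Phi(\tau-s;r,q(s))$ at $s=0$ gives
$$\partial_\tau\Phi=\partial_\zeta\Phi\cdot(\omega-1)\zeta+\phi,\qquad\phi=re^{-\tau}\,\partial_q\Phi\cdot V(re^{-\tau},\zeta,y).$$
Omitting the other variables, we obtain
$$\Phi(\tau,\zeta)=\Phi(0,e^{\tau(\omega-1)}\zeta)+\int_0^\tau\phi\big(s,e^{(\tau-s)(\omega-1)}\zeta\big)\,ds.\tag{8}$$

Let $\mathcal X$ be the span of the entries of the matrices $e^{\tau N(\omega)}$, where $N$ is polynomial and block triangular, with diagonal blocks linear in $\omega$. It is stable under products, under $\partial_\omega$ and under $\int_0^\tau$. To see this, use respectively
$$N\otimes1+1\otimes N',\qquad\begin{pmatrix}N&\partial N\\0&N\end{pmatrix},\qquad\begin{pmatrix}N&1\\0&0\end{pmatrix}.$$
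Each element of $\mathcal X$ is $O(e^{\varepsilon|\tau|})$ when $\omega$ is small enough.

Let $\mathcal E$ consist of the finite sums of terms $e^{-k\tau}\varphi(\tau,\omega)\,c(r,q)$, with $k\in\mathbb N$, $\varphi\in\mathcal X$, and $c$ holomorphic for $|r|,|y|<\delta$, $|\zeta|<2$ and $\omega$ near $0$. Say that a function has *order* $\beta$ if it lies in $\mathcal E+O(e^{-\beta\tau})$, locally uniformly on such a domain.

The function $\Phi$ has order $-1/2$. If $\Phi$ has order $\beta-1$, then $\phi$ has order $\beta$, by Cauchy's estimates and Taylor's formula for $V$. It remains to show that the integral in (8) preserves each order $\beta\in\frac12+\mathbb N$. We shrink the neighbourhood of $\omega=0$ as needed.

On homogeneous polynomials of degree $j$ in $\zeta$, substitution by $e^{s(\omega-1)}$ acts as $e^{-js}e^{sN_j(\omega)}$, with $N_j$ linear. Taylor's formula in $\zeta$ leaves four cases.

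1. *A term of $\mathcal E$, homogeneous of degree $j$.* Its integral reduces to integrals $\int_0^\tau e^{s(j-k+N)}ds$. They have entries in $\mathcal X$ if $j=k$, and are computed by inverting $j-k+N$ otherwise. The result lies in $\mathcal E$.

2. *A term of $\mathcal E$ that is $O(|\zeta|^j)$, with $j>\max(k,\beta)+1$.* Its integral over $(-\infty,\tau]$ lies in $\mathcal E$, because $e^{sN}=e^{\tau N}e^{-(\tau-s)N}$. Its integral over $(-\infty,0]$ is $O(e^{-\beta\tau})$.

3. *An error $R=O(e^{-\beta s})$, homogeneous of degree $j<\beta$.* Its integral is $e^{\tau(N_j-j)}\int_0^\infty e^{s(j-N_j)}R(s)\,ds+O(e^{-\beta\tau})$, and the first term lies in $\mathcal E$.

4. *An error $O(e^{-\beta s}|\zeta|^j)$ with $j>\beta$.* Its integral is $O(e^{-\beta\tau})$.

So $\Phi$ has every order. Finally, substitute $\omega=\Omega/(1+\tau)$. The diagonal blocks of $\tau N(\omega)$ become analytic in $(1/\tau,\Omega)$. The entries of $e^{\tau N}$ are then polynomials in $\tau$ with coefficients analytic in $(1/\tau,\Omega)$, which gives expansions of the form (1). ∎

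## V. Regularity of the value function

**Theorem 4.** *Assume that $\Sigma_0=\emptyset$, and that the trajectories from $x_0$ of duration at most $T$ stay in a compact set. Write $S_{x_0}=S(x_0,\cdot)$ and $\mathcal A=\{S_{x_0}<T\}$.*

*(a) For every finite $r\ge1$, $\mathcal A$ has a finite $C^r$ Whitney stratification such that $S_{x_0}$ is $C^r$ on each stratum.*

*(b) The points of $\mathcal A$ reached by more than one minimizer form a definable set. Its closure is triangulable and has dimension at most $n-1$.*

*(c) The sets $\{S_{x_0}=t\}$ and $\{S_{x_0}\le t\}$, for $t<T$, have finitely many topological types.*

*(d) Suppose moreover that $\Sigma=\Sigma_-$, and that $m=2$ or $\Gamma=0$ on $\Sigma$. Then the exponential map from $x_0$ on unit covectors, the cut time and the cut locus are definable up to time $T$.*

*Proof.* Minimizers exist by Filippov's theorem, so Theorem 3 applies. Parts (a) and (c) follow from the stratification and triviality theorems for o-minimal structures [11].

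For (b), the statement "some minimizer from $x_0$ to $x$ passes through $x_1$ at time $s$" is expressed by $S_{x_0}$ and two triples of $\mathcal R$. So the set in question is definable. We show that it misses the open strata in (a).

Let $S_{x_0}$ be $C^1$ near $x\ne x_0$. Every minimizer to $x$ minimizes $t_f-S_{x_0}(x(t_f))$ with free endpoint. By the maximum principle, it has an extremal lift ending at $dS_{x_0}(x)$.

An extremal is determined by its endpoint. Near $\Sigma_-$, uniqueness is part of [2, Theorem 3.4]. Near $\Sigma_+$, the function $e=|h|-\langle h,\bar u(z)\rangle$ is comparable to $|h|$ and satisfies $|\dot e|\le Ce$. So an extremal either avoids $\Sigma_+$ or stays in it, with $u=\bar u(z)$. Hence the minimizer to $x$ is unique. Closures of definable sets have the same dimension and are triangulable [11], which proves (b).

In (d), $\omega$ vanishes identically and $\Sigma_+$ is empty. Lemmas 2 and 3 are then unnecessary, and the proof of Proposition 1 applies to all extremals from $x_0$. The cut time is the supremum of the $t<T$ with $S_{x_0}(\exp_{x_0}(t,p_0))=t$, so it is definable, and so is the cut locus. ∎

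All four conclusions hold for the Kepler and circular restricted three-body problems, as long as the trajectories of duration at most $T$ stay away from collisions.

We now show that $\mathbb R_D$ cannot be replaced by $\mathbb R_{\rm an,exp}$. On $\{x_4<1\}\subset\mathbb R^4$, consider
$$\dot x_1=x_3,\qquad\dot x_2=\frac1{1-x_4},\qquad\dot x_3=u_1,\qquad\dot x_4=u_2.\tag{9}$$
Here $\det(F_1,F_2,[F_0,F_1],[F_0,F_2])\ne0$, as assumed in [9], and $\Sigma=\Sigma_-$. Theorem 4 applies with $x_0=0$ and $T=1/2$.

**Theorem 5.** *For (9), the function $\min(S(0,\cdot),1/2)$ is not definable in $\mathbb R_{\rm an,exp}$.*

*Proof.* **A divergent expansion.** Put $\lambda=\log(1/\varepsilon)$ and $T_\varepsilon=\varepsilon\sinh\lambda<1/2$. The control $(t,\varepsilon)/\sqrt{t^2+\varepsilon^2}$ is the unique maximizer of
$$\int_0^{T_\varepsilon}(tu_1+\varepsilon u_2)\,dt=(T_\varepsilon x_3-x_1+\varepsilon x_4)(T_\varepsilon).$$
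The coordinates $x_1,x_3,x_4$ can wait at $0$ under $u=0$. So no other control reaches the same values of these three coordinates in time at most $T_\varepsilon$.

These values are elementary functions of $\varepsilon$. If the value function were definable in $\mathbb R_{\rm an,exp}$, the remaining coordinate of the endpoint would be too. With $t=\varepsilon\sinh s$, it equals
$$I(\varepsilon)=\varepsilon\int_0^\lambda\frac{\cosh s}{1-\varepsilon s}\,ds.$$
Expanding the denominator gives $I\sim\sum_kP_k(\lambda)\varepsilon^k$, with polynomials $P_k$. Writing $e_k(x)=\sum_{j\le k}x^j/j!$, we have for $k\ge2$
$$2P_k(\lambda)=(-1)^kk!\,e_k(-\lambda)+(1+(-1)^k)(k-1)!-(k-2)!\,e_{k-2}(\lambda).$$
Hence $|P_k(\lambda)|\sim k!\,e^{-\lambda}/2$, and the series diverges for every fixed $\lambda$.

**Definability would force convergence.** Work in the field of $\mathbb R_{\rm an,exp}$-definable germs at $0^+$, with its natural valuation $v$. Let $\langle\cdot\rangle$ denote $\mathbb R_{\rm an}$-definable closure. We use three facts from [10]:

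- definable germs are obtained by composing $\mathbb R_{\rm an}$-definable functions, $\exp$ and $\log$;
- a subfield containing $\mathbb R$ and stable under roots of positive elements and restricted analytic functions is $\langle\cdot\rangle$-closed;
- for such a field $k$, the group $v(k\langle f\rangle)$ is the divisible hull of $v(k(f))$.

The second fact shows that $k_0=\mathbb R\langle\varepsilon,\lambda\rangle$ consists of the germs
$$\varepsilon^\alpha\lambda^\beta\,\Psi\big(\lambda^{-1/q},(\varepsilon\lambda^C)^{1/q}\big),\tag{10}$$
with $\alpha,\beta\in\mathbb Q$, positive integers $q,C$, and a convergent series $\Psi$. Indeed, after increasing $C$, a nonzero germ of this form is a monomial times a unit.

Adjoining all iterated logarithms of $\lambda$ to $k_0$ gives a field stable under $\log$. Suppose that $k$ is stable under $\log$, that $f\in k$, and that $e^f\notin k$. Then $v(e^f)\notin v(k)$, and $k\langle e^f\rangle$ is again stable under $\log$. Consequently $I\in k_0\langle f_1,\dots,f_r\rangle$, where the $v(f_i)$ are $\mathbb Q$-independent modulo $v(k_0)$.

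If $I\notin k_0$, the exchange property shows that this field is generated over $k_0\langle I\rangle$ by $r-1$ elements. Each raises the rational rank of the value group by at most one. So $v(k_0(I))\ne v(k_0)$. Factoring polynomials over the real closed field $k_0$, we find $g\in k_0$ with $v(I-g)\notin v(k_0)$. If $I\in k_0$, take $g=I$.

In both cases $I$ and $g$ have the same expansion in powers of $\varepsilon$. Otherwise, the first differing term would put $v(I-g)$ in $v(k_0)$. By (10), this expansion converges for each large fixed $\lambda$ and small $\varepsilon$, a contradiction. ∎

## VI. Proof of Theorem 2

The notation of this section is independent of Sections III–V. By Theorem 1, we must exclude infinite sequences of nondegenerate solutions. We do this by removing the largest exponential scale of such a sequence, and arguing by induction.

### A. Standard domains

A *margin* is a positive, continuous, nonincreasing function $\mu$ with $\int^\infty\mu(r)\,dr/r<\infty$. A *standard domain* is a set
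$$\{|z|>R,\ |\arg z|<\pi/2-\mu(|z|)\},$$
where $\mu$ is a margin with $r^{-1/2}\le\mu(r)<1$ for $r\ge R$. It is simply connected, and $\Re z\to\infty$ at infinity in it. A finite intersection of standard domains contains a standard domain.

An analytic germ at $+\infty$ is *regular* if it extends holomorphically to a standard domain and has there a limit in $\mathbb C\cup\{\infty\}$ at infinity. A *regular field* is a field of real regular germs that contains $\mathbb R(z)$ and is stable under derivation. Its elements are eventually monotone.

**Lemma 5.** *(i) Let $F$ be holomorphic and $O(e^{C\Re z})$ on a standard domain. If $F=O(e^{-Kz})$ on the real axis for every $K$, then $F=0$.*

*(ii) Let $g\neq0$ belong to a regular field, with $\log|g(r)|=o(r)$. For every $\eta>0$, we have $|g|^{\pm1}\le e^{\eta\Re z}$ on a standard domain.*

*(iii) Let $\Lambda$ belong to a regular field $H$, with $\lim\Lambda(r)/r\in(0,\infty]$. Then $H\circ\Lambda^{-1}$ is a regular field.*

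*(iv) An analytic germ that is algebraic over a field of regular germs is regular.*

*Proof.* (i) We may assume that $F$ is bounded. Extend $\mu$ by a constant near $0$, and set
$$\Theta(z)=z+8\int_0^\infty\frac z{z+s}\,\mu(s)\,ds,\qquad\Re z>0.$$
The integral is $o(|z|)$. The real part of $z/(z+s)$ is positive, and is at least $1/2$ for $s\le|z|$. So for large $|z|$,
$$\Re\Theta>2|z|\mu(|z|/2)\ge|\Theta|\,\mu(|\Theta|).$$
Thus $\Theta$ maps a right half-plane into the domain. There $F\circ\Theta$ is bounded, and it decays faster than every exponential on the real axis. It vanishes by Phragmén–Lindelöf.

For (ii) and (iii) we use the following remark. If $k$ lies in a regular field and $r^{-2}\le k(r)\le1$, then $zk'/k$ has a finite limit. Integration along circular arcs gives
$$|k(z)|\le Ck(|z|).\tag{11}$$

(ii) Assume $g>0$, and put $\phi=\log g$. Then $\phi'\to0$ monotonically. So $k=|\phi''|+r^{-2}$ is integrable, and $rk(r)$ eventually decreases to $0$. By (11), $|\phi''(z)|\le Ck(|z|)$.

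Let $\mu_1(r)$ be the mean over $[0,r]$ of $sk(s)$, extended by a constant near $0$. It is a margin, by Fubini's theorem. Since $(z\phi'-\phi)'=z\phi''$, we have $|z\phi'-\phi|\le Cr\mu_1(r)$ for $|z|=r$. Integrating $(\phi/z)'$ along an arc gives
$$|\phi(z)/z-\phi(r)/r|\le C\mu_1(r).$$
Hence $|\Re\phi(z)|\le o(1)\Re z+Cr\mu_1(r)$. It suffices to add a large multiple of $\mu_1$ to the margin.

(iii) We must continue $\Lambda^{-1}$ to a standard domain, with values tending to infinity in a given standard domain of margin $\mu$. Solve
$$\frac{d\log z}{d\log\Lambda}=\frac{\Lambda}{z\Lambda'}=:1-\epsilon(z)$$
along the circles $|\Lambda|={\rm const}$, starting from the real axis. The germ $\epsilon\in H$ has a limit in $[0,1]$, so $|z|$ changes by a bounded factor. If the limit is positive, $z$ stays in a sector of opening less than $\pi$, and we are done.

Suppose that $\epsilon\to0$. If $\int|\epsilon|\,dr/r<\infty$, then (11) bounds $|\epsilon(z)|$ by $\mu_1(|z|)$, for a margin $\mu_1$. Otherwise $\epsilon>0$, because $\Lambda/z\not\to0$, and $z\epsilon'/\epsilon\to0$. Then $\Re\epsilon>0$ on a standard domain.

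In both cases $|\Re(1-\epsilon)|\le1+\mu_1(|z|)$ for some margin $\mu_1$. Since $|z|\ge|\Lambda|^{1/2}$, we get $|\arg z|\le|\arg\Lambda|+2\mu_1(|\Lambda|^{1/2})$. The margin $(\mu+2\mu_1)(\sqrt r)$ therefore works.

(iv) The coefficients of the monic minimal polynomial are holomorphic, and its discriminant has no zero, on some standard domain. So the germ extends there. Divide the polynomial by a dominant coefficient. It then tends to a nonzero polynomial. The cluster set of the germ at infinity is connected and lies in the finite set formed by $\infty$ and the roots of this limit. So it is a point. ∎

### B. An algebraic lemma

Consider rings $R_l$ of functions of $w_1,\dots,w_l$, with $R_l\supset R_{l-1}[w_l]$, stable under partial derivatives and real linear changes of $w$. We say that they have the *Weierstrass property* if:

- $R_0$ is a field containing $\mathbb R$;
- after a linear change, every nonzero element of $R_l$ is a unit times a monic $Q\in R_{l-1}[w_l]$ such that $R_l=QR_l+R_{l-1}[w_l]$.

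Convergent power series are an example. Such rings are Noetherian, by induction on $l$.

**Lemma 6.** *Let $P$ be a prime ideal of $R=R_l$.*

*(i) The ideal $PR_P$ is generated by $c\le l$ elements whose differentials are independent modulo $P$. If $c=l$, then $R/P$ is finite over $R_0$.*

*(ii) Let $A\subset R_P$ be a subring stable under a unit multiple of each $\partial/\partial w_i$, and let $\mathfrak p=A\cap PR_P$. Let $h_1,\dots,h_q\in\mathfrak p$ be a maximal family with differentials independent modulo $P$. Then $\mathfrak p\subset(h)R_P$.*

*Proof.* (i) If $P\ne0$, it contains a monic $Q$ as above. Put $P'=P\cap R_{l-1}$. Then $R/P$ is finite over $R_{l-1}/P'$. Lift the minimal polynomial of $w_l$ over the fraction field of $R_{l-1}/P'$ to $g\in R_{l-1}[w_l]$, clearing denominators. Division gives $PR_P=(P',g)R_P$, and $\partial g/\partial w_l\notin P$. Conclude by induction.

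(ii) Assume that the minor of $dh$ in $w_1,\dots,w_q$ is a unit. For $j>q$, consider the derivation
$$g\mapsto\det\frac{\partial(h,g)}{\partial(w_1,\dots,w_q,w_j)}.$$
It kills $h$. Up to a unit it preserves $\mathfrak p$, by maximality of $q$.

Let $\mathfrak n$ be the maximal ideal of $R_P/(h)$, with minimal generators $u_i$. Let $I$ be the ideal generated there by $\mathfrak p$. By (i), suitable combinations $\mathcal D_i$ of these derivations satisfy $\mathcal D_iu_j=\delta_{ij}$. They preserve $I$.

If $I\subset\mathfrak n^k$ with $k\ge1$, and $g\in I$, Euler's identity gives $kg\equiv\sum u_i\mathcal D_ig\equiv0$ modulo $\mathfrak n^{k+1}$. So $I\subset\bigcap_k\mathfrak n^k=0$, by Krull's theorem. ∎

### C. The induction

Fix a free ultrafilter on $\mathbb N$, and let $\mathbb R^*$ be the corresponding ultrapower. Its elements are represented by sequences, and "almost all $\nu$" refers to the ultrafilter.

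Let $a=(a_\nu)\in(\mathbb R^*)^N$, and let $E$ be a vector space of linear forms on $\mathbb R^N$. Let $y$ be a basis of the linear forms that are finite at $a$, and let $y_0$ be the limit of $y(a_\nu)$. An *$E$-function at $a$* is a polynomial in:

- the coordinates, and the exponentials $e^\ell$ with $\ell\in E$;
- functions $c(y)$ analytic at $y_0$;
- functions $f(\ell,y)$, where $f$ is a Dulac function defined near $y_0$, $\ell\in E$, and $\ell(a)$ is positive infinite.

An *$E$-algebra at $a$* is an algebra of $E$-functions that contains the coordinates, is stable under partial derivatives, and involves only finitely many forms $\ell_1,\dots,\ell_s$ as first arguments of Dulac functions.

**Proposition 2.** *Let $A$ be an $E$-algebra at $a$.*

*(a) Let $\mathcal O\subset\mathbb R^*$ be a convex subring containing the coordinates of $a$ and all $e^{\ell(a)}$, $\ell\in E$. Let $\mathfrak m$ be its maximal ideal, and $\mathfrak p=\{g\in A:g(a)\in\mathfrak m\}$. Then there are $h_1,\dots,h_q\in\mathfrak p$, with a $q\times q$ minor of $dh$ outside $\mathfrak p$, and a zero $a'\in a+\mathfrak m^N$ of $h$, with the following property. Each $g\in\mathfrak p$ vanishes on $\{h=0\}$ near $a'_\nu$, for almost all $\nu$. Moreover, $q<N$ if $\mathfrak m=0$ and $a\notin\mathbb R^N$.*

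*(b) Suppose that $a$ is a zero of $N-1$ elements of $A$ with independent differentials at $a$. Let $\Lambda$ be a linear form, positive infinite at $a$, with $\ell(a)=O(\Lambda(a))$ for all $\ell\in E$. Then almost all $a_\nu$ lie on one analytic arc $\gamma$ of this zero set, parametrized by $\Lambda\in(R,\infty)$. The germs $g\circ\gamma$, $g\in A$, generate a regular field.*

*Proof.* We argue by induction on $\dim E$, for all $N$ and $a$ at once. The implicit function theorem is used in its quantitative form: its constants are polynomial in the bounds on the first two derivatives and on the inverse Jacobian.

**Step 0. Consequences of (a).** Finitely many $E$-functions at $a$ are analytic near the closure of a polyhedron
$$U=\{|y_j-y_{0j}|<\varepsilon,\ \ell_i>1\}.$$
They are $E$-functions at every point of $U^*$.

A square system of such functions has finitely many nondegenerate zeros in $U$. Otherwise, a sequence of distinct zeros would contradict (a) with $\mathcal O=\mathbb R^*$.

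It follows that every set
$$\{X\in U:\ h=0,\ J\ne0,\ dh\text{ has full rank}\}\tag{12}$$
defined by such functions has finitely many components. To see this, add a variable equal to the inverse of the product of $J$, the equations of the faces of $U$, and the sum of the squared maximal minors of $dh$. The set becomes a closed submanifold. The squared distance to a generic point is a proper Morse function on it. Its critical points are nondegenerate zeros of the Lagrange system, and each component contains one.

In the situation of (b), the points $a_\nu$ therefore tend to one end of one component of a curve (12). The derivative of a linear form along this component is either identically zero or has finitely many zeros, again by (12). So all linear forms are monotone near that end. This gives the arc $\gamma$, along which every element of $A$ is eventually defined. The fraction field of these germs is stable under $d/d\Lambda$, by Cramer's rule. Only its regularity remains to be proved.

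**Step 1. All forms of $E$ are finite at $a$.** This includes the case $E=0$. Complete $y$ to linear coordinates $(y,X'')$. Put $w=(y-y_0,1/X'')$, $R=\mathbb R\{w\}$ and $P=\{F:F(w(a))\in\mathfrak m\}$. Then $A\subset R_P$.

Lemma 6 gives $h$ such that every $g\in\mathfrak p$ satisfies
$$\Delta g=\sum r_ih_i,\qquad\Delta,r_i\in R,\quad\Delta\notin P.\tag{13}$$
The implicit function theorem gives a zero $a'\in a+\mathfrak m^N$ of $h$. The value of $\Delta$ at $a'$ is still a unit of $\mathcal O$, so (13) gives the required vanishing. If $q=N$ and $\mathfrak m=0$, then $w(a)$ is algebraic over $\mathbb R$, which forces $a\in\mathbb R^N$. This proves (a).

In (b), the tail of $\gamma$ is definable in $\mathbb R_{\rm an}$. The germs are convergent Puiseux series, hence regular.

**Step 2. The lower scales.** Otherwise, choose $L\in E$, positive infinite at $a$, with $\ell(a)=O(L(a))$ for all $\ell\in E$. Then
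$$E=\mathbb RL\oplus E',\qquad E'=\{\ell\in E:\ell(a)=o(L(a))\}.$$

We make two reductions. First, the elements of $A$ are polynomial in coordinates complementary to $E+{\rm span}(y)$. Replace these coordinates by their inverses, and clear denominators. Their values are units of $\mathcal O$, so this affects neither (a) nor the field in (b). Now $|a|=O(L(a))$.

Second, append coordinates $x_i$ with values $1/\ell_i(a)$. For (a) we keep $A$ as it is, since only its stability under derivatives is used below. For (b) we adjoin the $x_i$ and the equations $x_i\ell_i=1$. We enlarge $y$ accordingly.

Let $B$ be the algebra of all $E'$-functions at $a$ whose Dulac factors use only the forms $\ell_i\in E'$. Set
$$\mathcal O_1=\{x:\ |x|\le e^{\eta L(a)}\text{ for all real }\eta>0\}.$$
Its maximal ideal $\mathfrak m_1$ consists of the numbers bounded by some $e^{-\eta L(a)}$. Apply (a) to $B$ and $\mathcal O_1$. We obtain a prime ideal $\mathfrak q\subset B$, equations $h^0=(h^0_1,\dots,h^0_l)$ and a point $b\in a+\mathfrak m_1^N$.

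The forms $dh^0$ and $dL$ are independent modulo $\mathfrak q$. Otherwise $L$ would be constant on $\{h^0=0\}$ near almost all $b_\nu$, and by Step 0 it would take finitely many values at these points.

So there are linear coordinates $(t,z)\in\mathbb R^d\times\mathbb R^l$ with $t_1=L$ and $J=\det\partial_zh^0\notin\mathfrak q$. Sliding $b$ along $\{h^0=0\}$, we may assume that $t(b)=t(a)$. Then, for some real $\delta_0>0$,
$$a=b+e^{-\delta_0L(b)}(0,w^*),\qquad w^*\text{ infinitesimal}.\tag{14}$$

**Step 3. Connected regions.** Let $G\subset B\setminus\mathfrak q$ be finite. We always include in $G$ the function $J$ and the exponentials of a basis of $E'$. For small $\eta>0$, let $\widetilde{\mathcal N}(G,\eta)$ be the complex manifold defined by $h^0=0$ and
$$\Re L>1/\eta,\qquad|y-y_0|<\eta,\qquad(\ell_i,y)\in D_\eta\quad(\ell_i\in E'),$$
$$|X|<e^{\eta\Re L},\qquad|g|^{\pm1}<e^{\eta\Re L}\quad(g\in G).$$
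Given $g\in B$ and $\varepsilon>0$, for small $\eta$ the function $g$ is holomorphic and bounded by $e^{\varepsilon\Re L}$ on balls of fixed radius around the points of this set.

*Claim.* There are real arcs $\gamma_u(L)$, depending on $G$ only, which fill an open subset of the real manifold $\{h^0=0,\ J\neq0\}$ and have the following property. For every small $\eta$, they extend to a standard domain with values in $\widetilde{\mathcal N}(G,\eta)$, and these extensions lie in the same component as almost all $b_\nu$.

To prove the claim, set
$$\Psi=L\,|y-y_0|^2+\log\Big(c_0+|X-c|^2+\sum_{g\in G}(g^2+g^{-2})\Big).$$
Consider it on the real manifold $\{X\in U:h^0=0,\ g\ne0\ (g\in G)\}$, where $t$ is a system of local coordinates. By Sard's theorem, we can fix $c_0>0$ and $c$ such that $0$ is a regular value of $(\partial\Psi/\partial t_i)_{i\ge2}$. After clearing denominators, these equations belong to $B$.

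Let $Z_\nu$ be the component of $b_\nu$ in $\{L=L(b_\nu),\ \Psi\le\Psi(b_\nu)\}$. We have $\Psi(b)=o(L(b))$. So, on $Z_\nu$, the vector $y$ tends to $y_0$, and $|X|$ and $|g|^{\pm1}$ are at most $e^{o(L)}$. Since $x_i\ell_i-1\in\mathfrak q$, it vanishes on $Z_\nu$, and so $\ell_i\to\infty$ there. Hence, for each $\eta$ and almost all $\nu$, the set $Z_\nu$ is compact and contained in $\widetilde{\mathcal N}(G,\eta)$.

Let $b'_\nu$ minimize $\Psi$ on $Z_\nu$. Then $b'$ lies on the curve $\partial\Psi/\partial t_i=0$, $i\ge2$. Moreover $B$ is an $E'$-algebra at $b'$, and $\ell(b')=o(L(b'))$ for $\ell\in E'$. By (b) for $E'$, almost all $b'_\nu$ lie on an arc $\gamma_0(L)$ along which $B$ generates a regular field.

Limits along $\gamma_0$ can be read on the points $b'_\nu$. For $\log|g|/L$ the limit exists by l'Hôpital's rule, and it is $0$ for $g\in G$. Likewise $\log^+|X|=o(L)$, while $y-y_0$, $1/\ell_i$ and $\ell_ie^{-\eta\ell_i}$ tend to $0$ for $\ell_i\in E'$. By regularity and Lemma 5(ii), $\gamma_0$ extends into every $\widetilde{\mathcal N}(G,\eta)$.

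For $u\in\mathbb R^{d-1}$ with $|u|<1$, define $\gamma_u$ on $\{h^0=0\}$ by $t(\gamma_u)=t(\gamma_0)+e^{-L}(0,u)$. The implicit function theorem gives $|\gamma_u-\gamma_0|\le e^{-\Re L/2}$ on a standard domain, so these arcs extend in the same way. Finally, $Z_\nu$ connects $b_\nu$ to $\gamma_0$. The claim is proved.

We call this component the *region* $\mathcal N(G,\eta)$. Regions decrease as $G$ grows and $\eta$ decreases. By analytic continuation, each element of $\mathfrak q$ vanishes on $\mathcal N(G,\eta)$ for small $\eta$.

**Step 4. Rings with the Weierstrass property.** Let $R_l$ consist of the holomorphic functions $F(X,w)$ on sets
$$X\in\mathcal N(G,\eta),\qquad w\in\mathbb C^l,\qquad|w|<e^{\delta\Re L},$$
with the following property. For every $K$ there is a finite sum
$$P_K=\sum_{\alpha\in\mathbb R}p_{K,\alpha}(X,w)\,e^{-\alpha L},\qquad p_{K,\alpha}\in B[G^{-1}][w],$$
such that $|F-P_K|\le e^{-K\Re L}$ after decreasing $\eta$. The set $G$ and the number $\delta>0$ depend on $F$, but not on $K$. We identify functions that agree on a smaller such set. These rings are stable under linear changes of $w$ and under $\partial_w$.

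Suppose that $p_{K,\alpha}\equiv0$ modulo $\mathfrak q$ for all $K$ and all $\alpha<K$. For fixed $w$, the function $F(\gamma_u(L),w)$ is then $O(e^{-(K-1)L})$ on the real axis, for every $K$. It is $O(e^{C\Re L})$ on a standard domain, so it vanishes by Lemma 5(i). The arcs fill a real open set and the region is connected. Hence $F=0$.

Consequently, every nonzero $F$ can be written, on a smaller set, as
$$F=e^{-\alpha L}\big(p(w)+O(e^{-\varepsilon\Re L})\big),\tag{15}$$
where $\varepsilon>0$ and $p$ is a nonzero polynomial over ${\rm Frac}(B/\mathfrak q)$. A geometric series shows that $R_0$ is a field.

For $l\ge1$, make a linear change of $w$ and divide by an element of $R_0$. We may then assume that $\alpha=0$, and that $p$ has total degree $k$ and contains $w_l^k$ with coefficient $1$. For small $\delta'>0$, put $\varrho=e^{\delta'\Re L}$ and
$$\Big\|\sum_\beta F_\beta w^\beta\Big\|=\sum_\beta|F_\beta(X)|\,\varrho^{\beta_1+\dots+\beta_{l-1}+2\beta_l}.$$
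On a small region, $\|F-w_l^k\|\le\varrho^{2k-1/2}$.

Given $F_0\in R_l$, define successively
$$F_j=U_jw_l^k+V_j,\quad\deg_{w_l}V_j<k,\qquad F_{j+1}=U_j(w_l^k-F).$$
Then $\|F_j\|\le\varrho^{-j/2}\|F_0\|$, and $F_0=(\sum U_j)F+\sum V_j$. Each term has approximations of every order in this norm, with the same $G$. The tails are bounded by arbitrarily high powers of $e^{-\Re L}$. So both sums belong to $R_l$.

For $F_0=w_l^k$, the quotient is $1+O(\varrho^{-1/2})$, which is a unit. This proves the Weierstrass property.

**Step 5. Proof of (a).** The substitution
$$g\longmapsto g\big(X+e^{-\delta_0L}(0,w)\big)$$
maps $A$ into $R_l$, with $\delta=\delta_0/2$. We check this on generators.

For $g\in B$, use Taylor's formula and Cauchy's estimates. The functions $e^{\alpha L}$ are unchanged. If $\ell_i\notin E'$, then $\ell_i=\alpha L+\ell'$ with $\alpha>0$ and $\ell'\in E'$. On small regions, $\Re\ell_i\ge\alpha\Re L/2$, and $(\ell_i,y)$ lies in any prescribed $D_c$. So (2) reduces $f(\ell_i,y)$ to the functions $c(1/\ell_i,y)$. Their Taylor coefficients agree on the region with elements of $B$, because $1/\ell_i=x_i$ there.

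Elements of $R_l$ are bounded by powers of $e^{\Re L}$, and $e^{L(b)}\in\mathcal O$. Hence
$$P=\{F\in R_l:\ |F(b,w^*)|\in\mathfrak m\}$$
is a prime ideal. By (14), its preimage in $A$ is $\mathfrak p$. Apply Lemma 6 with the derivations $\partial_z=e^{\delta_0L}\partial_w$. We obtain $h_1,\dots,h_q\in\mathfrak p$, with a minor of $\partial_zh$ outside $\mathfrak p$, and identities (13).

Solve $h=0$ in the variables $z$, starting from $a$. This gives $a'\in a+\mathfrak m^N$, which corresponds to a point $(b,w')$ with $w'\in w^*+\mathfrak m^l$. Thus $\Delta(b,w')\ne0$. The substitution is a local diffeomorphism, so (13) gives the required vanishing. Finally, $dh$ and $dL$ are independent, so $q$ is less than the original dimension $N$.

**Step 6. Proof of (b).** Apply Step 5 with $\mathfrak m=0$. Near $a_\nu$, the manifold $\{h=0\}$ lies in the given curve. So $q=N-1$, where $N$ now counts the appended coordinates. Since $q\le l\le N-1$, we get $q=l$ and $d=1$. By Lemma 6, $h$ generates $P(R_l)_P$, and $R_l/P$ is finite over $R_0$.

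As $d=1$, we have $b'=b$ in Step 3, so the germ of $\gamma_0$ does not depend on $G$. The germs $F\circ\gamma_0$, $F\in R_0$, form a field. They are regular, by (15) and Lemma 5(ii).

Every $g\in A$ satisfies a monic equation over $R_0$ modulo $P$. Since $h$ generates $P(R_l)_P$, this equation holds along $\gamma$ near almost all $a_\nu$. It therefore holds for all large $L$, by analytic continuation.

By Lemma 5(iv), the germs $g\circ\gamma$ generate a regular field in the variable $L$. Since $L(a)=O(\Lambda(a))$, Lemma 5(iii) gives the same conclusion in the variable $\Lambda$. ∎

*Proof of Theorem 2.* A compact box is the image of $\mathbb R^p$ under a rational map $\phi$ without real poles, built from $2x/(1+x^2)$. Consider the polynomials in affine functions $\lambda$, their exponentials, and the functions
$$f\big(\lambda_0^2,\phi(\lambda_1,\dots,\lambda_p)\big),$$
where $f$ is a Dulac function defined over the box. Let $\mathcal G_n$ consist of their quotients with nowhere vanishing denominators. These algebras have the stability properties of Theorem 1, and they generate $\mathbb R_D$.

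Suppose that a square system from $\mathcal G_n$ has infinitely many nondegenerate solutions. Introduce new variables for the arguments of the Dulac functions, and clear denominators. A sequence of distinct solutions gives a point $a\notin\mathbb R^N$ that is a nondegenerate zero of $N$ elements of an $E$-algebra. This contradicts Proposition 2(a) with $\mathcal O=\mathbb R^*$. Theorem 1 now applies. ∎

## VII. Conclusions

For analytic systems with control in a ball, the minimum time function is o-minimal over bounded times, as long as minimizers stay in a compact set and the relevant extremals avoid $\Sigma_0$. This holds although the extremal flow may oscillate without bound, and although the value function may lie outside $\mathbb R_{\rm an,exp}$. For fully actuated mechanical systems, only the compactness assumption remains.

The proof gives no effective bound on the number of strata. It also leaves open the case of extremals through $\Sigma_0$, whose generic dynamics in dimension four is described in [17].
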